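# Damping small smooth vibrations of almost every nonlinear electrostatic piezoelectric beam by voltage feedback alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear theory, the voltage applied to a single-layer piezoelectric beam has no effect on its bending. The known stabilizing designs for the nonlinear electrostatic Euler–Bernoulli cantilever therefore add mechanical bending dampers to the voltage controller. Here these dampers are removed, and only Özer's $\mathcal B^*$-type voltage feedback is kept. It consists of the axial tip velocity and a nonlinear integral term. For almost every thickness and electromechanical coupling, and every positive gain, we prove that all sufficiently small and smooth vibrations die out. If such a vibration is infinitely smooth and has any bending, its energy is $t^{-1+o(1)}$. The lower bound of order $1/t$ holds for all parameters and all bent finite-energy solutions. The integral term is essential: for almost all parameters and every positive gain, omitting it makes the rest state unstable, although the linearization is unchanged.

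## 1. Introduction

A single-layer piezoelectric beam is an elastic strip, poled through its thickness, with an electrode on each face. A voltage across the electrodes stretches the strip and produces no bending moment. Accordingly, the bending equation of the linear models is decoupled from the voltage [13].

With large-displacement strains, the voltage also enters the bending equation, as a coefficient. This was observed by Kugi, Schlacher and Irschik [9]. Özer [15] derived a cantilever model that retains the longitudinal inertia, and proposed the feedback
$$V=k\Big(\dot v(L)+\int_0^L w_x\dot w_x\,dx\Big),$$
together with a moment damper and a shear damper at the tip. Here $v$ and $w$ are the longitudinal and transverse displacements. The simulations in [15] treat three cases: all controllers on, the two dampers only, and no control. Stabilization of related piezoelectric models is studied in [7, 16], and that of the purely elastic beam in [10]. To our knowledge, all of these designs act directly on the bending.

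We consider the fourth case. *Does the voltage feedback alone bring a bent beam to rest, and does its integral term matter?* Linearization cannot decide, since it leaves infinitely many bending modes undamped and removes the integral term.

The mechanism is indirect. A bending mode of frequency $\omega$ drives a stretching wave of frequency $2\omega$, and the controller absorbs that wave. This is analogous to the nonlinear Fermi golden rule of Sigal [18] and Soffer and Weinstein [19], extended to finitely many modes in [3, 11]. The integral term by itself is a Balakrishnan–Taylor damping [1]. Quadratic feedbacks of that kind were studied by Ball and Slemrod [2] and Müller [14] for bilinear equations without a stretching field.

In the present problem there are infinitely many undamped modes, and their damping coefficients tend to zero. The nonlinearity could therefore move energy to frequencies where it is hardly damped. We exclude this for small smooth solutions by showing that the resonant interactions are dissipative for every time derivative of the solution. The use of non-resonance conditions valid for almost all parameters comes from normal form and KAM theory [4, 17].

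Section 2 contains the model and the three theorems. Section 3 studies the bending modes and proves that the hypotheses hold for almost every beam. The decay estimates are proved in Section 4. Section 5 constructs single-mode solutions and proves the instability.

## 2. Electrostatic single-layer beam with the voltage controller only

Consider the electrostatic Euler–Bernoulli model of [15, Section 2.1], with the moment and shear controllers set to zero. Let $L$, $h$, $\rho$ be the length, thickness and density. Let $\alpha_{11}<\alpha_1$ be the two stiffnesses, which differ by the piezoelectric stiffening, and let $\gamma_3$ be the piezoelectric constant. Put
$$\kappa=12L^2/h^2>0,\qquad c=\sqrt{\alpha_1/\alpha_{11}}>1 .$$
Measure $x,t,v,w,V$ in the units $L$, $L\sqrt{\rho/\alpha_{11}}$, $L/\kappa$, $L/\sqrt\kappa$, $\alpha_{11}h/(\gamma_3\kappa)$. With the strain $S=v_x+\frac12w_x^2$, the model becomes
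$$
\begin{cases}
\ddot v-S_x=0,\\
\kappa\ddot w-\ddot w_{xx}+c^2w_{xxxx}-\big((S+V)w_x\big)_x=0,\\
[v,w,w_x](0)=0,\quad S(1)=-V,\quad w_{xx}(1)=[\ddot w_x-c^2w_{xxx}](1)=0,
\end{cases}\tag{2.1}
$$
and the feedback is
$$V=k\Big(\dot v(1)+\sigma\int_0^1w_x\dot w_x\,dx\Big),\qquad k>0.\tag{2.2}$$
The choice $\sigma=1$ is the $\mathcal B^*$-type law of [15]. The choice $\sigma=0$ is the tip-velocity law of the linear theory.

### 2.1 State-space formulation

Set $u=\dot v$, $\theta=w_x$, $N=S+V$ and $q=\theta\dot\theta$. Let $J\theta=\int_0^x\theta$ and $M=I+\kappa J^*J$ on $L^2=L^2(0,1)$. Integrating the bending equation over $(x,1)$ gives
$$\dot u=S_x,\quad \dot S=u_x+q,\quad u(0)=0,\quad -S(1)=V=k\Big(u(1)+\sigma\int_0^1q\,dx\Big),\tag{2.3}$$
$$M\ddot\theta-c^2\theta_{xx}+N\theta=0,\qquad \theta(0)=\theta_x(1)=0.\tag{2.4}$$

The stretching state is $\xi=(u,S)\in L^2\times L^2$. The bending state is $z=(\theta,\dot\theta)\in H^1_L\times L^2$, where $H^1_L=\{\theta\in H^1:\theta(0)=0\}$ and
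$$\|z\|^2=c^2\|\theta_x\|^2+\langle M\dot\theta,\dot\theta\rangle .$$
The full state is $y=(\xi,z)$, and its energy is $E=\frac12\|y\|^2$. We call a solution *bent* if $z(0)\ne0$. Equation (2.4) reads
$$\dot z=Az+\mathcal F,\qquad \mathcal F=(0,-M^{-1}(N\theta)),$$
where $A$ is skew-adjoint with compact resolvent.

Write $[f]_t=\big(\int_{t-1}^t\|f\|^2\big)^{1/2}$, with $f$ extended by zero before the initial time. Constants $C$ may depend on $\kappa,c,k$ and on the order of differentiation.

**Lemma 2.1.** *Let $\mathbf q=(q_1,q_2,q_3)$ be locally square integrable in time, with values in $L^2\times L^2\times\mathbb R$. The linear system*
$$\dot u=S_x+q_1,\quad \dot S=u_x+q_2,\quad u(0)=0,\quad -S(1)=V=k(u(1)+q_3)$$
*is well posed, with $\xi$ continuous and $V\in L^2_{\rm loc}$. For some $\gamma>0$,*
$$\|\xi(t)\|+[V]_t+[N]_t\le Ce^{-\gamma(t-t_0)}\|\xi(t_0)\|+C\Big(\int_{t_0}^te^{-2\gamma(t-t')}\|\mathbf q(t')\|^2dt'\Big)^{1/2}.\tag{2.5}$$

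*Proof.* The functions $R_\pm=u\pm S$ satisfy $(\partial_t\mp\partial_x)R_\pm=q_1\pm q_2$, with
$$R_-(0)=-R_+(0),\qquad R_+(1)=\tfrac{1-k}{1+k}R_-(1)-\tfrac{2k}{1+k}q_3,\qquad V=\tfrac{k}{1+k}(R_-(1)+q_3).$$
Integration along characteristics gives the solution and the estimate on bounded time intervals. Without sources, the evolution over time $2$ is multiplication by $\frac{k-1}{k+1}$, whose modulus is less than $1$. Superposition gives (2.5). ∎

In particular, a source that is bounded for $t\to-\infty$ has a unique response with $\xi$ bounded for $t\to-\infty$. A time-harmonic source has a time-harmonic response.

Since $\|\theta\|_\infty\le C\|z\|$, the map $z\mapsto q\mapsto N\mapsto z$ is a contraction on short time intervals. Thus (2.3)–(2.4) has unique local mild solutions, depending smoothly on the data. The energy identities of the two linear subsystems are
$$\tfrac12\tfrac{d}{dt}\|\xi\|^2=-V^2/k+\langle S+\sigma V,q\rangle,\qquad \tfrac12\tfrac{d}{dt}\|z\|^2=-\langle N,q\rangle .\tag{2.6}$$
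For $\sigma=1$ they give $\dot E=-V^2/k$, so solutions are global.

A solution is *of class $C^s$* if it is $C^s$ in time with values in the energy space. We write $y^{(r)}=\partial_t^ry$. For such a solution, (2.5) applied to difference quotients shows that $V\in H^s_{\rm loc}$ and that the equations may be differentiated $s$ times.

**Remark 2.2.** Smoothness is a regularity and compatibility condition at the initial time. If $\Phi_t$ is the flow, then $y(t+t')=\Phi_t(y(t'))$. Hence a solution that is $C^s$ on an initial interval remains $C^s$.

There are many small smooth solutions. Multiply $q$ and $\mathcal F$ by a smooth function of time that vanishes for $t\le-\frac12$ and equals $1$ for $t\ge0$. Start at $t=-1$ from $\epsilon y_*$, where $y_*$ lies in the domain of every power of the linearized generator. By the same argument, the solution is smooth in $(\epsilon,t)$. For $t\ge0$ it solves (2.3)–(2.4), with $y^{(r)}(0)=O(\epsilon)$ for every $r$. It is bent if $y_*$ is bent and $\epsilon\neq0$.

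### 2.2 Main results

Let $\nu_j>0$ and $\phi_j$, $j\ge1$, be the increasing frequencies and real eigenfunctions of
$$-\phi''=\nu^2M\phi,\qquad \phi(0)=\phi'(1)=0,\qquad\langle M\phi,\phi\rangle=1.$$
They depend only on $\kappa$. The bending frequencies are $\omega_j=c\nu_j$. Put $\nu_{-j}=-\nu_j$, $\omega_{-j}=-\omega_j$ and $\phi_{-j}=\phi_j$. Define
$$\Gamma^\sigma(F,\Omega)=\int_0^1F(x)\,(\sigma\cos\Omega-\cos\Omega x)\,dx,\qquad \Gamma_j^\sigma=\Gamma^\sigma(\phi_j^2,2\omega_j),$$
$$\beta_j^\sigma=\frac{k\,\Gamma_j^\sigma\,\Gamma_j^1}{2\omega_j^2\,(\cos^22\omega_j+k^2\sin^22\omega_j)}.\tag{2.7}$$

We call $(\kappa,c)$ *admissible* if, for some $C,\tau\ge1$:

- **(C1)** $|\omega_{j_1}+\dots+\omega_{j_4}|\ge C^{-1}(\max|j_i|)^{-\tau}$, unless the four nonzero indices form two pairs of opposite numbers;
- **(C2)** $|\Gamma_j^1|\ge C^{-1}j^{-3/2}$ for all $j\ge1$;
- **(C3)** $c$ is irrational, and $m\omega_j\ne\omega_l$ for all integers $j,l\ge1$ and $m\ge2$.

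These conditions do not involve the gain. **Almost every $(\kappa,c)\in(0,\infty)\times(1,\infty)$ is admissible** (Proposition 3.3).

**Theorem 1.** *Let $(\kappa,c)$ be admissible, $k>0$ and $\sigma=1$. There are an integer $s_0$ and $\varepsilon>0$ such that every solution of class $C^s$, $s\ge s_0$, with $\max_{0\le r\le s_0}\|y^{(r)}(0)\|\le\varepsilon$ satisfies*
$$E(t)=O\big(t^{-s/(s+3)}\big)\qquad(t\to\infty).$$

**Theorem 2.** *Let $\kappa>0$, $c>1$ and $k>0$ be arbitrary, and let $\sigma=1$. There is $c_0>0$ such that every bent finite-energy solution satisfies*
$$\liminf_{t\to\infty}tE(t)\ge c_0 .$$
*All other solutions decay exponentially.*

Thus a bent $C^\infty$ solution as in Theorem 1 has $E(t)=t^{-1+o(1)}$.

**Theorem 3.** *Let $(\kappa,c)$ be admissible and $k>0$.*

*(a) If $\sigma=1$, then for every $j\ge1$ there is a solution with $E(t)\sim1/(\beta_j^1t)$ as $t\to+\infty$.*

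*(b) If $\sigma=0$, then $\beta_j^0<0$ for infinitely many $j$. For each such $j$ there is a solution on a negative half-line with $E(t)\sim1/(\beta_j^0t)$ as $t\to-\infty$. In particular, the rest state is Lyapunov unstable in the energy norm.*

## 3. Bending modes and their coupling to the stretching motion

### 3.1 Frequencies and mode shapes

Let $\mu_j=(j-\frac12)\pi$ for $j\ge1$, and $\mu_{-j}=-\mu_j$.

**Lemma 3.1.** *(i) Each $\nu_j$ is simple and real analytic in $\kappa\ge0$, with*
$$\nu_j(0)=\mu_j,\qquad \nu_j'(0)=-\frac{3}{2\mu_j}+\frac{2\sin\mu_j}{\mu_j^2}.\tag{3.1}$$

*(ii) Given $\kappa_1>0$, for all large $j$ and all $\kappa\in[0,\kappa_1]$ we have $\nu_j=\mu_j+\Psi_\pm(1/\mu_j,\kappa)$. The sign is the parity of $j$. The functions $\Psi_\pm$ are real analytic near $\{0\}\times[0,\kappa_1]$ and vanish on this segment.*

*(iii) For fixed $\kappa$, up to sign, $\phi_j=A_j\sin(\ell_jx+\varphi_j)+R_j$, where*
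$$|A_j-\sqrt2|+|\ell_j-\mu_j|+|\varphi_j|+\|R_j\|_{C^1}=O(1/j).$$

*Proof.* The function $w=J\phi$ solves $w''''+\nu^2w''-\kappa\nu^2w=0$, with $w=w'=0$ at $0$ and $w''=w'''+\nu^2w'=0$ at $1$. For $\kappa>0$ the characteristic roots are $\pm i\ell$ and $\pm b$, where
$$b^2=\frac{\kappa}{1+\kappa/\ell^2},\qquad \nu^2=\ell^2-b^2=\frac{\ell^2}{1+\kappa/\ell^2}.$$
The conditions at $0$ give
$$\phi=P(\ell\sin\ell x+b\sinh bx)+Q(\cosh bx-\cos\ell x).$$
The conditions at $1$ become
$$P(\ell^2\cos\ell+b^2\cosh b)+Q(\ell\sin\ell+b\sinh b)=0,$$
$$P\ell b(\ell\sinh b-b\sin\ell)+Q(\ell^2\cosh b+b^2\cos\ell)=0.$$
The last coefficient is at least $\nu^2$. Hence the eigenvalues are simple, and $Q/P=O(1)$ as $\ell\to\infty$.

For $\kappa=0$ the eigenvalues are also simple, and $\phi_j=\sqrt2\sin\mu_jx$. Analytic perturbation theory gives analyticity and $\nu_j'(0)=-\frac12\mu_j\|J\phi_j\|^2$, which is (3.1).

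The determinant condition is
$$(\ell^4+b^4)\cos\ell\cosh b-\ell b(\ell^2-b^2)\sin\ell\sinh b+2\ell^2b^2=0.$$
After division by $\ell^4\cosh b$, it says that $\cos\ell$ equals $1/\ell$ times an analytic function of $(1/\ell,\kappa,\sin\ell,\cos\ell)$. By the implicit function theorem, there is exactly one root near each large $\mu_j$, and there are no other large roots. Its difference from $\mu_j$ is, for each parity, an analytic function of $(1/\mu_j,\kappa)$ that vanishes when the first argument does.

The min–max principle gives $\nu_j\ge\mu_j/\sqrt{1+\kappa}$. Continuity from $\kappa=0$ therefore identifies this root with the $j$th mode, proving (ii). The formula for $\phi$ and the normalization give (iii). ∎

### 3.2 Response to a pair of bending modes

**Lemma 3.2.** *Let $F=\phi_j\phi_l$ and $\Omega=\omega_j+\omega_l$. Let $N_{jl}(x)e^{i\Omega t}$ be the force $N$ in the time-harmonic solution of (2.3) with $q=i\Omega Fe^{i\Omega t}$. Then $N_{j,-j}=0$ and*
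$$\|N_{jl}\|_\infty\le C\min(|j|,|l|),\tag{3.2}$$
$$d_{jl}:=\Omega\operatorname{Im}\int_0^1N_{jl}F\,dx=\frac{k\Omega^2\,\Gamma^\sigma(F,\Omega)\,\Gamma^1(F,\Omega)}{\cos^2\Omega+k^2\sin^2\Omega}.\tag{3.3}$$
*In particular $d_{jj}=8\omega_j^4\beta_j^\sigma$ for $j\ge 1$, and all $d_{jl}$ are nonnegative when $\sigma=1$.*

*Proof.* The source vanishes if $\Omega=0$. Otherwise, omitting the factor $e^{i\Omega t}$,
$$S=\alpha\cos\Omega x+\Omega\int_0^x\sin\Omega(x-x')F(x')\,dx',$$
$$u=i\alpha\sin\Omega x-i\Omega\int_0^x\cos\Omega(x-x')F(x')\,dx'.$$
In the condition $S(1)+k\big(u(1)+i\sigma\Omega\int F\big)=0$, the coefficient of $\alpha$ is $D=\cos\Omega+ik\sin\Omega$. Since $|D|\ge\min(1,k)$,
$$\|N_{jl}\|_\infty\le C|\Omega|\max_{\epsilon\in\{0,\pm1\}}\ \max_x\Big|\int_0^xF(x')e^{i\epsilon\Omega x'}dx'\Big|.$$

Assume $|l|\ge|j|$. If $|l|/|j|$ is bounded, (3.2) is immediate. If this ratio is large, then $|\pm\ell_{|l|}+\epsilon\Omega|\ge|l|/C$, because $c>1$. Insert Lemma 3.1(iii) for $\phi_l$, integrate its sine part by parts, and use $\|\phi_j'\|=|\nu_j|$. The integrals are $O(|j|/|l|)$, and (3.2) follows.

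The formulas for $u$ and $S$ give
$$u(1)\cos\Omega-iS(1)\sin\Omega=-i\Omega\int_0^1F\cos\Omega x\,dx.$$
With the boundary conditions, this yields $V=ik\Omega\Gamma^\sigma/D$. The complex form of the first identity in (2.6) is $\operatorname{Re}\int(S+\sigma V)\bar q=|V|^2/k$. Therefore
$$d_{jl}=\operatorname{Re}\int_0^1(S+V)\bar q\,dx=\frac{k\Omega^2\Gamma^\sigma}{|D|^2}\Big(\Gamma^\sigma+(1-\sigma)\cos\Omega\int_0^1F\,dx\Big).$$
The last bracket equals $\Gamma^1$. ∎

### 3.3 Almost every beam is admissible

We use three published results.

- For integers $n_1\ge2$ and $n_2$, one has $|\pi-n_2/n_1|>n_1^{-42}$ (Mahler [12]).
- The ring of germs of real analytic functions along a compact box is Noetherian (Frisch [8]).
- Let $g_1,g_2$ be real analytic near a compact box, and suppose that $g_2$ vanishes at every zero of $g_1$ in the box. Then $|g_2|^m\le C|g_1|$ on the box for some $m,C$ (Łojasiewicz's inequality, see [5]).

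**Proposition 3.3.** *Almost every $(\kappa,c)\in(0,\infty)\times(1,\infty)$ is admissible.*

*Proof.* **(C1).** Consider four indices that do not form two opposite pairs. Let $\Lambda=\max|j_i|$ and $f(\kappa)=\sum\nu_{j_i}(\kappa)$. Write $\mu_{j_i}=m_i\pi/2$ with $m_i$ odd. If $\sum m_i\ne0$, then $|f(0)|\ge\pi$. Otherwise,
$$\sum\frac1{m_i}=-\frac{(m_1+m_2)(m_1+m_3)(m_2+m_3)}{m_1m_2m_3m_4}\ne0 .$$
By (3.1), $\pi^2(m_1m_2m_3m_4)^2f'(0)=n_1\pi+n_2$, where $n_1\ne0$ and $n_2$ are integers of size $O(\Lambda^7)$. Using Mahler's bound, we obtain in both cases
$$|f(0)|+|f'(0)|\ge C^{-1}\Lambda^{-\tau_0}\tag{3.4}$$
for an absolute exponent $\tau_0$.

Fix $\kappa_1$. By Lemma 3.1, $f(\kappa)=G(\kappa,p)$ on $[0,\kappa_1]$, where $G$ belongs to a finite list of analytic functions. The parameter $p$ consists of $\sum\mu_{j_i}$ and the numbers $1/|\mu_{j_i}|$ for the large indices. If $|\sum\mu_{j_i}|$ is large, then $|f|\ge1$ throughout. So we may restrict $p$ to a compact box.

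By Noetherianity, the ideal generated by all $\partial_\kappa^nG$ is generated by those with $n\le d$, for some $d\ge1$. At a common zero $(\kappa,p)$ of these generators, $G(\cdot,p)$ vanishes identically. Apply Łojasiewicz's inequality to
$$g_1=\sum_{n\le d}(\partial_\kappa^nG)^2,\qquad g_2=G(0,p)^2+\partial_\kappa G(0,p)^2 .$$
Together with (3.4), it gives
$$\max_{n\le d}|f^{(n)}(\kappa)|\ge m:=C^{-1}\Lambda^{-\tau_1}\qquad(0\le\kappa\le\kappa_1).$$

The functions $f$ are uniformly bounded in $C^{d+1}$. So $[0,\kappa_1]$ splits into $O(1/m)$ intervals, on each of which one derivative of order $n\le d$ has modulus at least $m/2$. Let $\epsilon<m/2$. On such an interval, the set $\{|f|<\epsilon\}$ is empty if $n=0$. If $n\geq1$, it has measure at most $C(\epsilon/m)^{1/n}$, by the standard sublevel estimate. Its total measure is thus at most $Cm^{-1}(\epsilon/m)^{1/d}$.

There are $O(\Lambda^3)$ quadruples for each $\Lambda$. With $\epsilon=\Lambda^{-\tau}$ and $\tau$ large, the measures are summable. Each $f$ has finitely many zeros in $[0,\kappa_1]$. The Borel–Cantelli lemma gives (C1) for almost every $\kappa$ and all $c$.

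**(C2).** Fix $\kappa$ and let $G_j(\Omega)=\Gamma^1(\phi_j^2,\Omega)$. This function is entire, and it is nonzero because $G_j''(0)<0$. For $\Omega=2c\nu_j$, with $c$ in a compact subinterval of $(1,\infty)$, Lemma 3.1(iii) gives
$$G_j=\cos\Omega+O(1/j),\qquad G_j'=-\sin\Omega+O(1/j).\tag{3.5}$$
For large $j$, the set where $|G_j|<j^{-3/2}$ thus consists of $O(j)$ intervals of length $O(j^{-3/2})$ in $\Omega$. Its measure in the variable $c$ is $O(j^{-3/2})$, and Borel–Cantelli applies again.

**(C3).** Suppose that $m\nu_j-\nu_l$ vanishes for all $\kappa$. Then $m\mu_j=\mu_l$. The derivative formula (3.1) and the irrationality of $\pi$ also give $m/\mu_j=1/\mu_l$, so $m=1$. Hence (C3) excludes only countably many values of $\kappa$ and of $c$. Fubini's theorem completes the proof. ∎

## 4. Stabilization results for the $\mathcal B^*$-type voltage feedback

In this section $\sigma=1$, $\beta_j=\beta_j^1$, and $B_r=\frac12\|z^{(r)}\|^2$.

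### 4.1 The lower bound

*Proof of Theorem 2.* Write $B=B_0$. By (2.6), $|\dot B|\le C\|N\|B$. If $B(0)=0$, then $B\equiv0$, and (2.5) gives exponential decay. Otherwise $B$ is always positive.

Since $E$ is nonincreasing, only the case $E\to0$ needs proof. Then $\|q\|\le CB\to0$, so $[N]_t\to0$. Hence, for some $t_1$,
$$B(t')\le2e^{\gamma(t-t')/2}B(t)\qquad(t\ge t'\ge t_1).$$
In particular $e^{-\gamma t}=o(B(t))$. Applying (2.5) from $t_1$, we obtain $[N]_t\le CB(t)$ for all large $t$, with $C$ independent of the solution. Thus $B(t-1)\le e^{CB(t)}B(t)$, which implies
$$\frac1{B(t)}-\frac1{B(t-1)}\le C .$$
Summation gives $\liminf tB(t)\ge1/C$. ∎

### 4.2 Averaging over a long time interval

From now on $(\kappa,c)$ is admissible and $\delta=1/(4\tau+6)$. A *free bending wave* is a solution $\zeta=(\vartheta,\dot\vartheta)$ of $\dot\zeta=A\zeta$. It has the form
$$\vartheta=\sum_{j\ne0}a_je^{i\omega_jt}\phi_j,\qquad a_{-j}=\bar a_j .$$
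Its modal energies $E_j=2\omega_j^2|a_j|^2$ satisfy $\frac12\|\zeta^{(r)}\|^2=\sum_{j\ge1}\omega_j^{2r}E_j$.

**Proposition 4.1.** *Let $s\ge1$, $\lambda\ge1$ and $0<\eta\le1/10$. Put $T=1/\eta$ and $\Lambda=\eta^{-4\delta}$, and let $t_1\le t_2\le t_1+T$. Suppose that a solution of class $C^s$ satisfies*
$$\|y^{(r)}\|\le\eta\lambda^r\quad(0\le r\le s),\qquad\|\dot y\|\le\eta^{1-\delta}\qquad\text{on }[t_1-T,t_2].\tag{4.1}$$
*Then there is a free bending wave $\zeta$ such that, for $t\in[t_1,t_2]$,*
$$\|\xi^{(r)}\|+\|z^{(r)}-\zeta^{(r)}\|\le C\eta^2\lambda^r\qquad(0\le r\le s),\tag{4.2}$$
$$B_s(t)\le B_s(t_1)+CT\eta^{4+\delta}\lambda^{2s},\tag{4.3}$$
$$B_0(t)\le B_0(t_1)-(t-t_1)\sum_{1\le j\le\Lambda}\beta_jE_j^2+CT\eta^{4+\delta}.\tag{4.4}$$
*The constants are independent of $\eta$, $\lambda$ and the solution.*

*Proof.* **Step 1: the stretching is of second order.** Leibniz's rule gives $\|q^{(r)}\|\le C\eta^2\lambda^r$. Since $e^{-\gamma T/2}\le C\eta$, estimate (2.5) yields, for $t_1-T/2\le t\le t_2$,
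$$\|\xi^{(r)}(t)\|+[N^{(r)}]_t\le C\eta^2\lambda^r,\qquad[\mathcal F^{(r)}]_t\le C\eta^3\lambda^r .\tag{4.5}$$

**Step 2: choice of the free wave.** The nonlinearity need not respect the boundary conditions that define $D(A^s)$. So we cannot simply start $\zeta$ from the value of $z$.

By (4.5), there is $t'\in[t_1-1,t_1]$ with $\|\mathcal F^{(i)}(t')\|\le C\eta^3\lambda^i$ for all $i<s$. Let $\Pi$ be the spectral projection of $A$ onto $|\omega_j|\le\lambda$, and set
$$\zeta(t')=\Pi z(t')+A^{-s}(I-\Pi)z^{(s)}(t').$$
From $z^{(i+1)}=Az^{(i)}+\mathcal F^{(i)}$ we get, at time $t'$,
$$z^{(r)}-\zeta^{(r)}=\sum_{i<r}A^{r-1-i}\,\Pi\mathcal F^{(i)}-\sum_{r\le i<s}A^{r-1-i}(I-\Pi)\mathcal F^{(i)} .$$
Each term has norm at most $C\eta^3\lambda^{r-1}$. Consequently,
$$\|\zeta^{(r)}\|\le C\eta\lambda^r,\qquad\|\dot\zeta\|\le C\eta^{1-\delta}.\tag{4.6}$$
Duhamel's formula and (4.5) give $\|z^{(r)}-\zeta^{(r)}\|\le CT\eta^3\lambda^r$ on $[t_1-T/2,t_2]$. This proves (4.2).

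Let $\tilde N$ be the force in the bounded response to the source $\vartheta\dot\vartheta$. Applying (2.5) to the difference, from time $t_1-T/2$, gives $[N^{(r)}-\tilde N^{(r)}]_t\le C\eta^3\lambda^r$ for $t\in[t_1,t_2]$. Since $\dot B_r=-\langle(N\theta)^{(r)},\theta^{(r+1)}\rangle$,
$$B_r(t)-B_r(t_1)=-\int_{t_1}^t\big\langle(\tilde N\vartheta)^{(r)},\vartheta^{(r+1)}\big\rangle\,dt'+O(T\eta^5\lambda^{2r}).\tag{4.7}$$

**Step 3: high modes.** Put $W_r=\sum|j|^r|a_j|$. By (4.6) and the Cauchy–Schwarz inequality,
$$W_r\le C\eta\lambda^r,\qquad W_1\le C\eta^{1-\delta},\qquad\sum_{|j|>\Lambda}|j|^r|a_j|\le C\Lambda^{-1/2}\eta\lambda^r .$$
Lemma 3.2 gives
$$\tilde N\vartheta=\tfrac12\sum_{j,l,m}a_ja_la_m\,N_{jl}\phi_m\,e^{i(\omega_j+\omega_l+\omega_m)t}.$$
Here $r$ time derivatives cost the $r$th power of the largest of $|j|,|l|,|m|$. By (3.2), $N_{jl}$ costs at most the middle one. So the differentiated series converges absolutely, with sum of norms at most $CW_rW_1W_0$.

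The terms whose largest index exceeds $\Lambda$ therefore contribute to (4.7) at most
$$CT\,(\Lambda^{-1/2}\eta\lambda^r)\,W_1W_0\,\|\zeta^{(r)}\|\le CT\eta^{4+\delta}\lambda^{2r}.$$

**Step 4: non-resonant terms.** Now let $|j|,|l|,|m|\le\Lambda$, and expand $\vartheta^{(r+1)}$ with an unrestricted fourth index $n$. With $\Sigma=\omega_j+\omega_l+\omega_m+\omega_n$, the terms of the integrand are
$$\tfrac12a_ja_la_ma_n\,\big(i(\Sigma-\omega_n)\big)^r(i\omega_n)^{r+1}e^{i\Sigma t}\int_0^1N_{jl}\phi_m\phi_n\,dx .$$
Suppose that the indices do not form two opposite pairs. Then $|\omega_n/\Sigma|\le C\Lambda^{\tau+1}$. This follows from (C1) when $|n|\le C\Lambda$, and from $|\Sigma|\ge|\omega_n|/2$ otherwise. Integrating $e^{i\Sigma t}$, we bound the total contribution of these terms by
$$C\Lambda^{\tau+1}W_r^2W_1W_0\le CT\eta^{4+\delta}\lambda^{2r},$$
because $\Lambda^{\tau+1}=T\eta^{2\delta}$.

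**Step 5: resonant terms.** The terms with $l=-j$ vanish. In the remaining ones, $(m,n)=(-j,-l)$ or $(-l,-j)$. By (3.3), their sum is the constant
$$\mathcal D_r=\frac12\sum_{\substack{|j|,|l|\le\Lambda\\ l\ne-j}}e_{jl}\,\frac{\omega_j^{2r+1}+\omega_l^{2r+1}}{\omega_j+\omega_l}\,d_{jl}\,|a_j|^2|a_l|^2,$$
where $e_{jj}=\frac12$ and $e_{jl}=1$ otherwise. The quotient is positive, since odd powers are increasing. Also $d_{jl}\ge0$. So every term is nonnegative, and
$$B_r(t)-B_r(t_1)=-(t-t_1)\mathcal D_r+O(T\eta^{4+\delta}\lambda^{2r}).$$
For $r=s$ this gives (4.3). For $r=0$, the terms with $j=l$ add up to $\sum_{1\le j\le\Lambda}\beta_jE_j^2$, which gives (4.4). ∎

### 4.3 Decay of small smooth solutions

Let $Y_s(t)=\max_{0\le r\le s}\sup_{[0,t]}\|y^{(r)}\|$. On any interval of length at least $1$ we have the Landau–Kolmogorov inequality
$$\sup\|y^{(r)}\|\le C\big(\sup\|y\|\big)^{1-r/s}\big(\sup\|y\|+\sup\|y^{(s)}\|\big)^{r/s}.\tag{4.8}$$
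The next two lemmas concern solutions of class $C^s$. The first derives decay from bounded derivatives, and the second derives bounded derivatives from decay.

**Lemma 4.2.** *Let $s>6/\delta$ and $Y\ge1$. There are $\eta_0,K>0$ such that $\|y(0)\|\le\eta_0$ and $Y_s(t^*)\le Y$ imply*
$$\|y(t)\|^2\le K^2t^{-s/(s+3)}\qquad(0<t\le t^*).$$

*Proof.* Define $\tau_0=0$, $\eta_n=\|y(\tau_n)\|$ and $\tau_{n+1}=\tau_n+2/\eta_n$, stopping if $\eta_n=0$. We claim that, for some $c_1>0$ and whenever $\tau_{n+1}\le t^*$,
$$\eta_{n+1}^2\le\eta_n^2-c_1(\tau_{n+1}-\tau_n)\,\eta_n^{4+6/s}.\tag{4.9}$$

Write $\eta=\eta_n$, and let $t_1$ be the midpoint of $[\tau_n,\tau_{n+1}]$. If $E(t_1)\le\eta^2/4$, the claim follows from the monotonicity of $E$. So assume $E(t_1)>\eta^2/4$.

By monotonicity and (4.8), hypothesis (4.1) holds with $\lambda=C(Y/\eta)^{1/s}$ when $\eta$ is small. By (4.2), the free wave has $\sum E_j\ge\eta^2/5$. By (4.6),
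$$\sum_{j>R}E_j\le C\eta^2(\lambda/R)^{2s}\le\eta^2/10$$
for $R=C'\lambda$ with $C'$ large. Moreover $R\le\Lambda$ for small $\eta$.

Condition (C2) gives $\beta_j\ge j^{-5}/C$. Hence
$$\sum_{j\le R}\beta_jE_j^2\ge\Big(\sum_{j\le R}E_j\Big)^2\Big(\sum_{j\le R}\beta_j^{-1}\Big)^{-1}\ge C^{-1}\eta^4\lambda^{-6}.$$
Since $6/s<\delta$, the damping term in (4.4) dominates the error there. It also dominates the stretching energy, which is $O(\eta^4)=O(T\eta^5)$. This proves (4.9).

It follows that $\eta_{n+1}^{-2-6/s}\ge\eta_n^{-2-6/s}+c_1(\tau_{n+1}-\tau_n)$. Thus $\eta_n^{-2-6/s}\ge c_1\tau_n$ whenever $\tau_n\le t^*$. For $t\le t^*$ in $[\tau_n,\tau_{n+1}]$ we have $\|y(t)\|\le\eta_n$ and $t\le\tau_n+2/\eta_n\le C\eta_n^{-2-6/s}$. This is the assertion. ∎

**Lemma 4.3.** *Let $s\ge1$, $K>0$ and $1-\delta/4\le p\le1$, and put $\eta(t)=Kt^{-p/2}$. For every sufficiently large $t_0$ the following holds. If $t_0\le t^*<\infty$ and*
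$$\|y(t)\|\le\eta(t),\qquad\|\dot y(t)\|\le\eta(t)^{1-\delta}\qquad\text{on }[t_0/2,t^*],\tag{4.10}$$
*then $Y_s(t^*)\le CY_s(t_0)+\frac14$.*

*Proof.* Let $Y=1+Y_s(t^*)$. Cover $[t_0,t^*]$ by consecutive intervals $[t_1,t_1+T]$, where $\eta=\eta(t_1/2)$ and $T=1/\eta\le t_1/2$. By (4.8), Proposition 4.1 applies on each of them, up to time $t^*$, with $\lambda=C(Y/\eta)^{1/s}$. Summing (4.3), and using (4.2), we find on $[t_0,t^*]$ that
$$B_s(t)\le B_s(t_0)+CY^2\int_{t_0}^\infty\eta(t')^{2+\delta}dt',\qquad\|\xi^{(s)}(t)\|\le C\eta(t_0/2)\,Y .$$
The integral converges, because $p(1+\delta/2)>1$. By (4.8) on $[0,t^*]$,
$$Y_s(t^*)\le CY_s(t_0)+o(1)\,Y .$$
Here $o(1)\to0$ as $t_0\to\infty$, independently of the solution and of $t^*$. The last term can therefore be absorbed. ∎

*Proof of Theorem 1.* Choose an integer $s_0\ge12/\delta$, so that $p=s_0/(s_0+3)\ge1-\delta/4$. Consider any finite $t^*$ with $Y_{s_0}(t^*)\le1$.

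For small $\varepsilon$, Lemma 4.2 with $Y=1$ gives $\|y(t)\|\le\eta(t)=Kt^{-p/2}$ up to time $t^*$. Inequality (4.8) on $[t-1,t]$ then gives $\|\dot y(t)\|\le C\eta(t)^{1-1/s_0}$ for $2\le t\le t^*$. We can therefore fix $t_0$, independent of the solution and of $t^*$, so large that (4.10) holds and Lemma 4.3 applies with $s=s_0$.

For $t\le\min(t_0,t^*)$, estimate (2.5) and Duhamel's formula give
$$Y_{s_0}(t)^2\le C(t_0)\Big(\varepsilon^2+\int_0^tY_{s_0}(t')^2dt'\Big).$$
By Gronwall's inequality, $Y_{s_0}(t)\le C'(t_0)\varepsilon$ there. Together with Lemma 4.3, this gives $Y_{s_0}(t^*)\le\frac12$ if $\varepsilon$ is small. By continuity, $Y_{s_0}\le1$ for all time, and (4.10) holds for all large $t$.

Now let the solution be of class $C^s$ with $s\ge s_0$. Apply Lemma 4.3 with this $s$, the same $K$ and $p$, and a larger $t_0$. It shows that $Y_s$ is bounded on $[0,\infty)$. Since $E(t)\to0$, Lemma 4.2 applies with this $s$ from a sufficiently late time. It gives $E(t)=O(t^{-s/(s+3)})$. ∎

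## 5. Single-mode solutions and instability of the linear feedback

The first step below is the formal part of the parameterization method for invariant manifolds; see [6].

**Proposition 5.1.** *Assume (C3), let $\sigma\in\{0,1\}$, and suppose that $\beta=\beta_j^\sigma\ne0$. Then there is a solution on a half-line with $E(t)\sim1/(\beta t)$ as $t\to\operatorname{sign}(\beta)\,\infty$.*

*Proof.* **Step 1: an approximate solution.** Write $\omega=\omega_j$ and $e=(\phi_j,i\omega\phi_j)$, so that $Ae=i\omega e$ and $\|e\|^2=2\omega^2$. Fix an odd integer $P\ge5$. We seek real-valued polynomials in $(a,\bar a)$ of degree at most $P$: a bending state
$$Z=ae+\bar a\bar e+\sum_{m+n\ge3\ \rm odd}Z_{mn}a^m\bar a^n,$$
and a stretching state $\Xi$ and a voltage that contain only positive even degrees. We also seek an equation
$$\dot a=i\omega a+\sum_{n=1}^{(P-1)/2}g_n|a|^{2n}a\tag{5.1}$$
along which these polynomials satisfy (2.3) and $\dot z=Az+\mathcal F$ up to $O(|a|^{P+1})$. The residuals in (2.3) are sources of the form allowed in Lemma 2.1. Throughout, $q$ is the product of the two components of the bending state.

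Compare the coefficients of $a^m\bar a^n$ in order of increasing degree. In even degree we meet the problem of Lemma 2.1 at frequency $(m-n)\omega$, with sources known from lower degrees. It has a unique time-harmonic solution.

In odd degree we must invert $i(m-n)\omega-A$. By (C3) this is possible unless $m-n=\pm1$. For $m=n+1$ the equation is
$$(i\omega-A)Z_{mn}+g_ne=\text{known terms}.$$
Since $i\omega$ is a simple eigenvalue of the skew-adjoint operator $A$, this determines $g_n$ and $Z_{mn}\perp e$. The case $n=m+1$ is the complex conjugate.

The quadratic part of the force is $\frac12(N_{jj}a^2+\bar N_{jj}\bar a^2)$. Taking the inner product of the equation for $Z_{21}$ with $e$, we get
$$g_1=\frac{i}{4\omega}\int_0^1N_{jj}\phi_j^2\,dx,\qquad\operatorname{Re}g_1=-\frac{d_{jj}}{8\omega^2}=-\omega^2\beta .$$
So $\mathcal E=2\omega^2|a|^2$ obeys $\dot{\mathcal E}=-\beta\mathcal E^2+O(\mathcal E^3)$. Hence (5.1) has a solution with $\mathcal E\sim1/(\beta t)$ on a half-line $I$, where $I=[t_0,\infty)$ if $\beta>0$ and $I=(-\infty,-t_0]$ if $\beta<0$. With $K=P/2-1$, all residuals are $O(|t|^{-K-3/2})$.

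**Step 2: the correction.** Let $\tilde z$ be continuous on $I$, with $\|\tilde z(t)\|\le|t|^{-K}$. Solve (2.3) with $q$ computed from $Z+\tilde z$. If $\beta>0$, take $\xi(t_0)=\Xi(t_0)$. If $\beta<0$, take the bounded solution.

Let $N^a$ and $\mathcal F^a$ be the force and forcing of the approximate solution. Since $Z=O(|t|^{-1/2})$ and $N^a=O(|t|^{-1})$, estimate (2.5) gives
$$\|\xi-\Xi\|+[N-N^a]_t\le C|t|^{-K-1/2},\qquad[\mathcal F-\mathcal F^a]_t\le C|t|^{-K-1}.$$
Once $t_0$ is large in terms of $P$, only the leading coefficients of the polynomials affect these constants. So $C$ is independent of $P$.

Let $\mathcal R=\dot Z-AZ-\mathcal F^a$, and define
$$(\mathcal T\tilde z)(t)=\int_{\operatorname{sign}(\beta)\infty}^te^{(t-t')A}\big(\mathcal F-\mathcal F^a-\mathcal R\big)(t')\,dt'.$$
In the norm $\sup_I|t|^K\|\cdot\|$, this has size at most $C/K+o(1)$ as $t_0\to\infty$. The same estimates for differences give a Lipschitz constant $C/K$. Choose first $P$ and then $t_0$ large. Then $\mathcal T$ is a contraction of the unit ball. Its fixed point gives an exact solution, with $E=\mathcal E\,(1+o(1))$. ∎

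*Proof of Theorem 3.* By (C2), every $\beta_j^1$ is positive. So (a) follows from Proposition 5.1.

For (b), put $\Omega=2\omega_j=2c\mu_j+O(1/j)$. Insert Lemma 3.1(iii) into $\int\phi_j^2\cos\Omega x\,dx$. The term $R_j^2$ contributes $O(j^{-2})$. So does the cross term with $R_j$, after one integration by parts. Since $2\mu_j$ is an odd multiple of $\pi$, integrating the remaining trigonometric term gives
$$-\Gamma_j^0=\frac{\sin\Omega}{\Omega}+\frac{\Omega\sin\Omega}{\Omega^2-4\mu_j^2}+O(j^{-2})=\frac{2c^2-1}{c^2-1}\,\frac{\sin\Omega}{\Omega}+O(j^{-2}).$$
With (3.5), this yields
$$\Gamma_j^0\Gamma_j^1=-\frac{2c^2-1}{c^2-1}\,\frac{\sin4\omega_j}{4\omega_j}+O(j^{-2}).$$

Since $c$ is irrational, the numbers $4\omega_j=2\pi c(2j-1)+O(1/j)$ are equidistributed modulo $2\pi$. Thus $\sin4\omega_j\ge\frac12$ for infinitely many $j$, and $\beta_j^0<0$ for all large such $j$.

Proposition 5.1 now gives a nonzero solution that tends to zero as $t\to-\infty$. Its time translates start arbitrarily close to rest and later reach a fixed nonzero state. This proves the instability. ∎

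## 6. Discussion and Conclusion

For almost every electrostatic Euler–Bernoulli beam, the $\mathcal B^*$-type voltage feedback damps small smooth vibrations without any mechanical damper. The price is an energy decay of order $t^{-1+o(1)}$ for infinitely smooth bent solutions.

Formula (2.7) shows what the integral term does. With it, the cubic damping coefficient of each bending mode is a positive multiple of a square. Without it, the coefficient is a product of two different factors, which is negative for infinitely many modes. The formula also gives a tuning rule. When $\sin4\omega_j\ne0$, the coefficient $\beta_j^1$ is largest at the gain $k=|\cot2\omega_j|$, whereas pure stretching is absorbed fastest at $k=1$.

Theorem 1 is local, and its proof gives no explicit value of $s_0$ or $\varepsilon$. We have not proved convergence for large data, for data that only have finite energy, or for the exceptional parameters. We do not claim that the exponent $s/(s+3)$ is optimal for finite $s$. The Mindlin–Timoshenko and fully dynamic models of [15] need further ideas: the first is quasilinear, and in the second the controlled stretching system is in general not exponentially stable [13].
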